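# The shorth for regression as a function of its level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the estimated η-shorth interval for regression moves when η varies. For positive observations it runs through the windows of $k$ consecutive observations with largest sum. We study these windows for $k$ proportional to $n$, when the regression function has a regular peak and the errors are i.i.d. with a continuous law and moments of all orders. The increments of the sum and of the rescaled centre from one window to the next have an explicit joint limit law. It is related to the characteristic function of the errors by the Zakharov–Shabat scattering transform. The quadratic variation of the centre converges, without normalization, to an explicit positive constant, although the true centre is smooth. This constant depends on the law of the errors through more than its variance.

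**Mathematics Subject Classification.** 62E20, 62G08, 60G50, 34L25.

**Keywords and phrases.** Fluctuation theory, location of maximum, quadratic variation, scattering transform, shorth.

## 1. Introduction

The η-shorth interval of a positive function is the shortest interval that carries a fraction η of its integral. Durot and Thiébot [7] use it, with $\eta=0.25$, to describe the daily peak of a pollutant. Since η is chosen by the user, one would like to know how the estimated interval reacts when η is changed. The true intervals of a regular unimodal function are nested and move smoothly. We show that the estimated ones behave very differently.

Most of what is known concerns either a fixed level or the length alone. For i.i.d. data, cube root asymptotics were obtained by Chernoff [5] for the heaviest interval of given length and by Kim and Pollard [14] for the centre of the shorth. Berthet and Einmahl [3] extended them to convex sets. Durot and Thiébot [7] treated regression, again for fixed η. Grübel [13] proved a functional central limit theorem in η for the length, and this line was continued by Einmahl and Mason [9], Polonik [17] and Einmahl *et al.* [8]. De Leon *et al.* [6] follow shortest intervals numerically across levels, by nested expansion and local correction. To our knowledge, neither the law of a single move nor the cumulative size of the moves has been studied.

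We work in the model of [7],
$$y_i=f(i/n)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$
The errors are i.i.d. with a continuous law and finite moments. The function $f$ is continuously differentiable, and its heaviest intervals in the range of lengths considered are unique and interior, with nonzero slopes at both ends. We study the window of $k$ consecutive observations with largest sum, for $k/n$ in that range. When the observations are positive, these windows are exactly the estimated shorths.

We obtain two results. First, we find the limit law of the step from $k$ to $k+1$. For exponential errors, for instance, two consecutive windows are nested with limiting probability $2-2\log 2$. Second, the sum of the squared jumps of the centre converges to
$$\gamma\int\frac{\mathrm dh}{f'(u(h))-f'(v(h))},$$
where $[u(h),v(h)]$ is the true interval of length $h$. If $\sigma^2$ is the error variance, then $\gamma=2\sigma/3$ for exponential errors and $\gamma=2\sigma/\pi$ for hyperbolic secant errors. The limit therefore cannot be obtained from the Brownian approximation on which the fixed-level theory rests.

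Section 2 contains the statements. Section 3 characterizes the limit law by a scattering problem and solves two examples. All proofs are in Section 4.

## 2. Statement of the main results

Let $F(t)=\int_0^tf$ and fix $H=[h_0,h_1]$ with $0<h_0<h_1<1$. We use two assumptions.

$\mathcal E$: The $\varepsilon_i$ are i.i.d. and centred, with a continuous distribution function and finite moments of all orders. Their variance is $\sigma^2$ and their characteristic function is $\phi$.

$\mathcal H$: The function $f$ is positive and continuously differentiable on $[0,1]$. For each $h\in H$, the map $x\mapsto F(x+h)-F(x)$ has a unique maximizer $u(h)$ on $[0,1-h]$. With $v(h)=u(h)+h$, we have $0<u(h)<v(h)<1$ and $f'(u(h))>0>f'(v(h))$.

Set $c(h)=f'(u(h))-f'(v(h))$. We have $f(u)=f(v)$, and the implicit function theorem gives
$$u'=f'(v)/c<0,\qquad v'=f'(u)/c>0. \tag{2.1}$$
So the true intervals are nested and their centre is continuously differentiable.

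### 2.1. The estimators

For $0\le k\le n$, let
$$M_k=\max_{0\le j\le n-k}(y_{j+1}+\dots+y_{j+k}),$$
let $J_k$ be the smallest maximizer, and let $\mu_{n,k}=(J_k+k/2)/n$.

With $F_n(t)=n^{-1}\sum_{i\le nt}y_i$, the estimator in [7] of the half-length $r_0(\eta)$ of the η-shorth is
$$r_n(\eta)=\inf\Big\{r\ge0:\ \sup_\mu\,[F_n(\mu+r)-F_n(\mu-r)]\ge\eta F_n(1)\Big\}.$$
The estimated centre $\mu_n(\eta)$ is the smallest maximizer in $\mu$ for $r=r_n(\eta)$. If all the $y_i$ are positive, then $M_k$ is increasing and the definitions give
$$r_n(\eta)=\frac k{2n},\quad \mu_n(\eta)=\mu_{n,k}\qquad\text{for } M_k<\eta M_n\le M_{k+1}. \tag{2.2}$$
In that case $(M_{k+1}-M_k)/M_n$ is the length of a range of levels over which the estimated shorth stays fixed, and $\mu_{n,k+1}-\mu_{n,k}$ is the next jump of its centre.

### 2.2. Asymptotic distributions

The limit law is built from the alternating walk
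$$Z_0=0,\qquad Z_l=\varepsilon_1-\varepsilon_2+\dots+(-1)^{l+1}\varepsilon_l.$$
For $m\ge0$, define
$$Q_m(\mathrm dx)=\mathbb P\big(Z_{2m+1}\in\mathrm dx,\ \ Z_{2j}\le0\text{ and }Z_{2j+1}\le Z_{2m+1}\text{ for all }0\le j\le m\big),$$
and set $\theta(x)=\sum_{m\ge0}Q_m((-\infty,x])$.

**Theorem 2.1.** *Assume $\mathcal E$. Whatever the law of the errors,*
$$Q_m(\mathbb R)=\frac{1}{(2m+1)4^m}\binom{2m}{m}, \tag{2.3}$$
*and θ is continuous and nondecreasing with limits $0$ and $\pi/2$. Assume in addition $\mathcal H$, and let $k/n\in H$ tend to $h$. Then*
$$\Big(M_{k+1}-M_k-f(u(h)),\ 2n(\mu_{n,k+1}-\mu_{n,k})\Big)\xrightarrow{\mathcal D}(\xi,\nu),$$
*where, for each $m\ge0$ and each of the two signs,*
$$\mathbb P\big(\xi\in\mathrm dx,\ \nu=\pm(2m+1)\big)=\sin\theta(x)\cos\theta(x)\,Q_m(\mathrm dx). \tag{2.4}$$
*In particular, ξ has distribution function $G=\sin^2\theta$.*

The $k$th window is contained in the next one exactly when $2n|\mu_{n,k+1}-\mu_{n,k}|=1$. Since $Q_0$ is the law of $\varepsilon_1$, the probability of this event tends to $\mathbb E\sin2\theta(\varepsilon_1)$.

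### 2.3. Quadratic variation of the centre

Let $\xi_1,\xi_2$ be independent copies of ξ and set
$$\gamma=\mathbb E|\xi_1-\xi_2|=2\int_{\mathbb R}G(x)(1-G(x))\,\mathrm dx.$$

**Theorem 2.2.** *Under $\mathcal E$ and $\mathcal H$,*
$$\sum_{k:\,k/n\in H}(\mu_{n,k+1}-\mu_{n,k})^2\longrightarrow\gamma\int_H\frac{\mathrm dh}{c(h)}\qquad\text{in }L^1.$$
*Moreover, the total variation $\mathrm{TV}_n=\sum_{k/n\in H}|\mu_{n,k+1}-\mu_{n,k}|$ is at least of order $n^{1/3}$, in the sense that $n^{1/3}/\mathrm{TV}_n=O_{\mathbb P}(1)$.*

By Theorem 2.1 a typical jump has order $1/n$. Such jumps contribute only $O(1/n)$ to the sum of squares, so the limit is entirely due to rare long jumps.

**Corollary 2.3.** *Assume $\mathcal E$, $\mathcal H$ and $\varepsilon_1>-\min f$ almost surely. If $h_0<2r_0(\eta_0)<2r_0(\eta_1)<h_1$, then*
$$\sum_{\eta_0\le\eta\le\eta_1}\big(\mu_n(\eta+)-\mu_n(\eta)\big)^2\xrightarrow{\ \mathbb P\ }\gamma\int_{2r_0(\eta_0)}^{2r_0(\eta_1)}\frac{\mathrm dh}{c(h)}.$$

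If negative observations can occur, as with Gaussian errors, both theorems still apply. The shorth may then skip some values of $k$, and we do not compute the quadratic variation along the values it visits.

## 3. How to compute the limits

### 3.1. A scattering problem

For $t\in\mathbb R$, consider the linear system in $x$
$$\mathrm d\alpha=e^{\mathrm itx}\beta\,\mathrm d\theta,\qquad \mathrm d\beta=-e^{-\mathrm itx}\alpha\,\mathrm d\theta. \tag{3.1}$$
This is the system of Zakharov and Shabat [22] with potential $\mathrm d\theta$. Take the solution equal to $(0,1)$ at $-\infty$. We call $t\mapsto\alpha(+\infty)$ the *scattering transform* of $\mathrm d\theta$. It is one entry of the SU(2) nonlinear Fourier transform.

**Proposition 3.1.** *Assume $\mathcal E$. Among continuous nondecreasing functions with limits $0$ and $\pi/2$, θ is the only one for which the scattering transform of $\mathrm d\theta$ is $\phi$. Moreover,*
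$$\int_{\mathbb R}\sqrt{G(x)(1-G(x))}\,\mathrm dx=\sigma, \tag{3.2}$$
*and consequently $0<\gamma<\sigma$.*

The closest link we know between this system and random walks concerns the largest real eigenvalue of a real Ginibre matrix. Poplavskyi *et al.* [18] express its limit law through a Gaussian walk bounded above at even times and below at odd times. Baik and Bothner [2] express the same law through a Zakharov–Shabat system. In our problem both bounds are on the same side, and the step law is only subject to $\mathcal E$.

### 3.2. Two examples

Translating θ by $x_0$ multiplies the scattering transform by $e^{\mathrm itx_0}$, and rescaling $x$ rescales $t$. It is therefore enough to treat one member of each location-scale family.

**Exponential errors.** Take $\mathrm d\theta=\mathbb 1_{x>0}\,\mathrm dx/\cosh x$, so that $\sin\theta(x)=\tanh x$ for $x>0$. On this half-line,
$$\alpha^+=\frac{\tanh x+\mathrm it}{1+\mathrm it},\qquad\beta^+=\frac{e^{-\mathrm itx}}{(1+\mathrm it)\cosh x}$$
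solve (3.1) and tend to $(1,0)$ at $+\infty$. The flow of (3.1) is unitary, so the scattering transform is $\overline{\beta^+(0)}=1/(1-\mathrm it)$. Hence, if $1+\varepsilon_1/\sigma$ is standard exponential,
$$G(x)=\tanh^2(1+x/\sigma)\quad(x\ge-\sigma),\qquad\gamma=\frac{2\sigma}3,\qquad\mathbb P(|\nu|=1)=2-2\log2.$$
The positivity condition of Corollary 2.3 holds when $\sigma\le\min f$.

**Hyperbolic secant errors.** The scattering transform of $A\,\mathrm dx/\cosh x$ is $\sin(\pi A)/\cosh(\pi t/2)$; see Rosen and Zener [19] and Satsuma and Yajima [20]. For $A=1/2$ this is the characteristic function of the density $1/(\pi\cosh x)$, which has $\sigma=\pi/2$. For such errors $\theta(x)=\arctan e^x$, so ξ is logistic:
$$G(x)=\frac1{1+e^{-2x}},\qquad\gamma=\frac{2\sigma}\pi,\qquad\mathbb P(|\nu|=1)=\frac2\pi.$$

## 4. Proofs

Throughout, $N=n^{2/3}$. The letter $C$ denotes constants that depend only on $f$, $H$, the law of the errors and, where one appears, the exponent $p$.

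### 4.1. Some preliminary results

Let $a_j,b_j$, $j\in\mathbb Z$, be independent copies of $\varepsilon_1$. Set
$$S_0=0,\quad S_j-S_{j-1}=b_j-a_j,\quad \tilde S_j=S_j+b_{j+1},\quad Z_{2j}=S_j,\quad Z_{2j+1}=\tilde S_j.$$
Then $Z$ is a two-sided version of the alternating walk, and its values are almost surely distinct. Seen from an even time, its forward and backward increments are independent copies of $(Z_l)_{l\ge0}$. Seen from an odd time, they are independent copies of $(-Z_l)_{l\ge0}$. The walks $S$ and $\tilde S-\tilde S_0$ are symmetric and have the same law.

Lemma 4.1 is a standard type of bound. Lemmas 4.2 and 4.3 identify the law (2.4) for the walk without drift. Lemmas 4.4 and 4.5 show that a small drift does not change it.

**Lemma 4.1.** *For all $L>0$ and $x\ge0$,*
$$\mathbb P\big(S_i\le x+i/\sqrt L\text{ for all }0\le i\le L/2\big)\le C(1+x)/\sqrt L.$$

*Proof.* We may take $L$ large. Let $s=1-1/L$, let κ be independent of $S$ with $\mathbb P(\kappa\ge i)=s^i$, and let $\bar S=\max_{0\le i\le\kappa}(S_i-i/\sqrt L)$. Since $\mathbb P(\kappa\le L/2)\ge1-e^{-1/2}$, it suffices to bound $\mathbb P(\bar S\le x)$. Sparre Andersen's formula [10, XII.7] reads
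$$\mathbb P(\bar S=0)=\exp\Big(-\sum_{i\ge1}\frac{s^i}i\,\mathbb P(S_i>i/\sqrt L)\Big).$$
By the Berry–Esseen inequality, $\mathbb P(S_i>i/\sqrt L)\ge\frac12-C\sqrt{i/L}-C/\sqrt i$. Hence $\mathbb P(\bar S=0)\le C/\sqrt L$.

Splitting at the last strict ascending ladder epoch up to κ shows that $\mathbb P(\bar S\le x)$ is at most $\mathbb P(\bar S=0)$ times the expected number of ladder heights in $[0,x]$. This number is at most $C(1+x)$. Indeed, for a small fixed δ, each ladder step exceeds δ with probability at least $\mathbb P(S_1>2\delta)>0$. □

Let $A_l(x)$ be the event that $Z_j<0$ for all even $j\in[1,l]$ and $Z_j<x$ for all odd $j\in[1,l]$. Let $B_l(x)$ be the same event with both inequalities reversed. For $0<s<1$, set $Q^s=\sum_ms^{2m+1}Q_m$, which is a finite measure without atoms.

**Lemma 4.2.** *The scattering transform of $Q^s$ is $s\phi$, and $Q^s(\mathbb R)=\arcsin s$. As $s\uparrow1$, uniformly in $x$,*
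$$\sqrt{\frac{1-s}2}\ \sum_{l\ge0}s^l\big(\mathbb P(A_l(x)),\mathbb P(B_l(x))\big)\longrightarrow(\sin\theta(x),\cos\theta(x)). \tag{4.1}$$

*Proof.* Fix $t$ and put $e_l(x)=\mathbb E[e^{\mathrm itZ_l};A_l(x)]$ and $o_l(x)=\mathbb E[e^{-\mathrm itZ_l};B_l(x)]$, so that $e_0=o_0=1$.

For $l\ge1$, split a path in $A_l(x)$ at the time $2m+1$ of its maximum $z$ over odd times. The first part is counted by $Q_m(\mathrm dz)$. The increments of the second part form a copy of $-Z$, which must stay below $0$ at even times and below $-z$ at odd times. Thus
$$e_l(x)=\sum_{2m+1\le l}\int_{-\infty}^xe^{\mathrm itz}\,o_{l-2m-1}(z)\,Q_m(\mathrm dz). \tag{4.2}$$
Similarly, split a path in $B_l(x)$ at its minimum $z$ over odd times. The reversal $Z_j\mapsto Z_{2m+1}-Z_{2m+1-j}$ preserves the law of the first part and shows that it is again counted by $Q_m(\mathrm dz)$. Thus
$$o_l(x)=\sum_{2m+1\le l}\int_x^{\infty}e^{-\mathrm itz}\,e_{l-2m-1}(z)\,Q_m(\mathrm dz). \tag{4.3}$$

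It follows that $\alpha=\sum_{l\text{ odd}}s^le_l$ and $\beta=\sum_{l\text{ even}}s^lo_l$ solve (3.1) with potential $Q^s$. Let
$$U=\sum_{j\ge0}s^{2j}\,\mathbb E[e^{\mathrm itS_j};\ S_1,\dots,S_j<0].$$
The definitions and the symmetry of $S$ give
$$(\alpha,\beta)(-\infty)=(0,U),\qquad(\alpha,\beta)(+\infty)=(s\phi(t)U,\,1).$$
The solution is not identically zero, so $U\ne0$. Dividing by $U$ proves the first claim.

At $t=0$ the system is a rotation, so $\sin Q^s(\mathbb R)=s$. Continuity in $s$ gives $Q^s(\mathbb R)=\arcsin s$. This proves (2.3) and shows that $Q^s\to\mathrm d\theta$ in total variation.

By (4.2) and (4.3), the series in (4.1) also solves the system at $t=0$. Its entries are positive, so it equals
$$\varrho\,\big(\sin(\omega+Q^s((-\infty,x])),\ \cos(\omega+Q^s((-\infty,x]))\big)$$
for some constants $\varrho,\omega$, with all angles in $(0,\pi/2)$. Its first entry is $1$ at $-\infty$ and its second entry is $1$ at $+\infty$. Hence $2\omega=\arccos s$ and $1/\varrho=\sin\omega=\sqrt{(1-s)/2}$, which gives (4.1). □

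For an integer interval $I$ with at least two points, let $\xi(I)$ be the maximum of $Z$ over the odd times of $I$ minus its maximum over the even times of $I$. Let $\nu(I)$ be the location of the first of these maxima minus that of the second. The next proof rearranges ladder excursions, in the spirit of Tanaka [21] and Bertoin [4].

**Lemma 4.3.** *As $\ell\to\infty$, the pair $(\xi,\nu)([0,2\ell])$ converges in distribution to the law (2.4). It is asymptotically independent of the process $(S_{\lfloor\ell t\rfloor}/\sqrt\ell)_{0\le t\le1}$.*

*Proof.* Split the path at its two maxima. For bounded continuous $g$ and either sign,
$$\sum_{I\in\{[0,l],[1,l+1]\}}\mathbb E\big[g(\xi(I));\nu(I)=\pm(2m+1)\big]=\sum_{i+i'=l-2m-1}\int g(z)\,\mathbb P(A_i(z))\,\mathbb P(B_{i'}(z))\,Q_m(\mathrm dz). \tag{4.4}$$
Here $i$ and $i'$ are the lengths of the two outer pieces, and the parity of the length of the left piece determines $I$. By Lemma 4.1, $\mathbb P(A_i(z))$ and $\mathbb P(B_i(z))$ are at most $C/\sqrt{i+1}$. So $\mathbb P(|\nu(I)|=2m+1)\le CQ_m(\mathbb R)$, and the variables $\nu(I)$ are tight.

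Let $\zeta=(a_j,b_j)_{1\le j\le\ell}$ and let τ maximize $S$ on $[0,\ell]$. Cut the coordinates up to τ at the strict ascending ladder epochs of $S$. Cut those after τ at the strict ascending ladder epochs of $(S_{\ell-i}-S_\ell)_i$. Fix $q\ge1$. With probability tending to one there are at least $q$ pieces on each side. In that case, move the $q$ pieces just left of τ to the beginning and the $q$ pieces just right of τ to the end, keeping their order. Otherwise do nothing. Call the result $\zeta'$.

This operation preserves τ and the pieces, so it is invertible. It acts piecewise by permutations of coordinates, so $\zeta'$ has the law of ζ.

Let $(\xi^q,\nu^q)$ be computed on the stretch of the original path covered by the $2q$ pieces. It is a fixed function of the first $q$ ladder pieces at each end of $\zeta'$, which involve $O_{\mathbb P}(1)$ coordinates. Hence it converges in law and is asymptotically independent of the rescaled walk built from $\zeta'$. That rescaled walk is uniformly within $o_{\mathbb P}(1)$ of the original one. Moreover $(\xi^q,\nu^q)=(\xi,\nu)([0,2\ell])$ whenever $|\nu([0,2\ell])|\le2q$. By tightness, the limit laws form a Cauchy sequence in total variation as $q\to\infty$. Convergence and asymptotic independence follow for $(\xi,\nu)([0,2\ell])$.

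By Lemma 4.1, deleting an endpoint of $I$ changes $(\xi,\nu)(I)$ with probability $O(|I|^{-1/2})$. So both terms on the left of (4.4) have the same limit as $l\to\infty$. To identify it, multiply (4.4) by $(1-s)s^l/2$, sum over $l$, let $s\uparrow1$ and use (4.1). □

For $K\ge1$, call $j$ a *$K$-peak* of $S$ if $|j|\le KN$ and
$$S_{j+i}-S_j\le K|i|/\sqrt N\qquad\text{for all }|i|\le N/K^2.$$
The $K$-peaks of $\tilde S$ are defined likewise.

**Lemma 4.4.** *The following hold for $S$ and for $\tilde S$.*

*(i) For each $p\ge0$, the sum of $|b_{j+1}|^p$ over all $K$-peaks $j$ has expectation at most $CK^3$.*

*(ii) For fixed $K$, the probability that some $K$-peak $j$ fails to maximize the walk on $[j-\delta N,j+\delta N]$ tends to zero as $n\to\infty$ and then $\delta\to0$.*

*Proof.* Put $L=N/K^2$. If $L<2$, there are at most $6K^3$ candidates and (i) is trivial. Otherwise, the conditions on the two sides of $j$ are independent. The variable $b_{j+1}$ enters only the first step on one side, together with a variable $a$ equal to $a_{j+1}$ or $a_j$. Given these two variables, Lemma 4.1 bounds the probability that $j$ is a peak by $C(1+|a|+|b_{j+1}|)/L$. Summing over $|j|\le KN$ gives (i).

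For (ii), take $\delta N\le L/2$ and let $\chi=\min\{i\ge1:S_i>0\}$. If $0$ is a peak and $\chi\le\delta N$, then $S_\chi\le\chi/\sqrt L$ and $S_{\chi+i}-S_\chi\le(\chi+i)/\sqrt L$ for $0\le i\le L/2$. Apply Lemma 4.1 before $0$ and after χ, and sum over sites and both directions. The probability in (ii) is at most
$$CK^3\Big(\mathbb P(S_\chi\le\chi/\sqrt L)+L^{-1/2}\,\mathbb E[\chi;\chi\le\delta N]\Big).$$
The first term tends to zero because χ is finite and $S_\chi>0$. The second is at most $CK\sqrt\delta$ because $\mathbb P(\chi>i)\le C/\sqrt i$. □

After scaling time by $N$ and space by $\sqrt N$, the partial sums of $(a_j)$ and $(b_j)$ converge to independent two-sided Brownian motions $W_a$ and $W_b$ with variance $\sigma^2$. Thus $W_n(t)=S_{\lfloor Nt\rfloor}/\sqrt N$ converges to $W=W_b-W_a$. The rescaled version of $\tilde S$ converges jointly to the same limit.

**Lemma 4.5.** *For $i$ in a finite set, let $j_i,\tilde j_i$ be random integers. Assume that $j_i/N$ and $\tilde j_i/N$ converge, jointly with $W_n$, to the same limit $t_i$. Assume that the $t_i$ are almost surely distinct functions of $W$ with atomless laws. Assume finally that, with probability tending to one as $n\to\infty$ and then $K\to\infty$, each $j_i$ is a $K$-peak of $S$ and each $\tilde j_i$ is a $K$-peak of $\tilde S$. Then the pairs*
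$$\big(\tilde S_{\tilde j_i}-S_{j_i},\ 2(\tilde j_i-j_i)+1\big)$$
*converge in distribution to independent copies of $(\xi,\nu)$.*

*Proof.* Let $\ell=\lfloor\delta N\rfloor$ and $I_q=[2q\ell,2(q+1)\ell]$ for $q\in\mathbb Z$. These blocks use disjoint steps. By Lemma 4.3, the pairs $(\xi,\nu)(I_q)$ converge, jointly with $W_n$, to i.i.d. copies of $(\xi,\nu)$ independent of $W$.

With probability tending to one, $2j_i$ and $2\tilde j_i+1$ lie in the same block $I_{q_i}$, and $q_i$ converges to $\lfloor t_i/\delta\rfloor$. Outside an event whose probability is arbitrarily small for small δ and large $n$, the $q_i$ are distinct and, by Lemma 4.4(ii), the $i$th pair equals $(\xi,\nu)(I_{q_i})$. □

In our applications each $t_i$ is a local maximizer of $W$ plus a possibly random parabola. Its law is then atomless, since $W$ has an infinite upper right derivative at each fixed time almost surely.

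### 4.2. Proof of Theorem 2.1

We first pass to a model on $\mathbb Z$. All estimates are for large $n$ and are uniform in $k$ with $k/n\in H$. We write $u,v,c$ for the values at $k/n$, and also for the values at $h$ when describing limits along $k/n\to h$.

Let $i_k=\lfloor nu\rfloor$. For $|j|\le2n^{4/5}$, take
$$a_j=\varepsilon_{i_k+j},\quad b_j=\varepsilon_{i_k+k+j},\quad f_j^-=f\Big(\frac{i_k+j}n\Big)-f(u),\quad f_j^+=f\Big(\frac{i_k+k+j}n\Big)-f(u).$$
Extend $a$ and $b$ to $\mathbb Z$ by independent copies of $\varepsilon_1$. Extend $f^-$ and $f^+$ affinely, with slopes $f'(u)/n$ and $f'(v)/n$. Write $\nabla d(j)=d(j)-d(j-1)$ and define
$$d(0)=0,\qquad\nabla d(j)=f_j^+-f_j^-,\qquad\tilde d(j)=d(j)+f_{j+1}^+.$$
Uniformly on $\mathbb Z$,
$$\nabla^2d,\ \nabla^2\tilde d=-\frac{c+o(1)}n,\qquad \nabla d(0),\ \tilde d(0),\ \nabla\tilde d-\nabla d=O(1/n). \tag{4.5}$$

Following the idea of Groeneboom's process [12], we slide the drift along the noise. For $m\in\mathbb Z$, set
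$$X^m(j)=S_j+d(j-m),\qquad\tilde X^m(j)=\tilde S_j+\tilde d(j-m).$$
Let $V(m)$ and $\tilde V(m)$ be their almost surely unique maximizers, and let $D(m)=\max\tilde X^m-\max X^m$. By concavity of $d$ and $\tilde d$, both $V$ and $\tilde V$ are nondecreasing. Put
$$\Lambda=\min\{m:V(m)>0\},\qquad\tilde\Lambda=\min\{m:\tilde V(m)>0\}.$$

**Lemma 4.6.** *There is a random $R\ge N$ with the following properties.*

*(i) We have $|\Lambda|,|\tilde\Lambda|\le R-1$. The maximizers of $X^m$ and $\tilde X^m$ over $\{j\le0\}$ and over $\{j>0\}$ are at most $C(R+|m|)$ in absolute value.*

*(ii) If $|m|\le R$ and $K\ge CR/N$, then $V(m)$ is a $K$-peak of $S$ and $\tilde V(m)$ is a $K$-peak of $\tilde S$.*

*(iii) Each moment of $R/N$ and of $\max_{|m|\le R}|D(m)|$ is bounded in $n$.*

*Proof.* Let $\rho=1+\sup_j\sqrt N(|S_j|+|\tilde S_j|)/(N+|j|)$. The inequalities of Doob and Rosenthal on the ranges $|j|\le2^iN$ give $\|\rho\|_p\le C\sum_{i\ge0}2^{-i/2}$.

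By (4.5), $d(j)\le-cj^2/(4n)$ for $|j|\ge N$. If $x=|V(m)-m|/N\ge1$, the inequality $X^m(V(m))\ge X^m(m)$ therefore yields $cx^2/4\le\rho(2+x+2|m|/N)$. Hence
$$|V(m)-m|\le C\rho N+|m|/2,$$
and the same holds for $\tilde V$. Taking for $R$ a large enough multiple of $\rho N$ gives the bound on Λ and $\tilde\Lambda$. The rest of (i) follows in the same way, by comparison with the values at $j=0$ and $j=1$.

Property (ii) follows from (i) and the bound $|\nabla d(j)|+|\nabla\tilde d(j)|\le C(1+|j|)/n$.

Evaluating $\tilde X^m-X^m$ at the two maximizers gives, for $|m|\le R$,
$$|D(m)|\le|b_{V(m)+1}|+|b_{\tilde V(m)+1}|+CR/n.$$
By (ii) and Lemma 4.4(i) with $K=x\ge1$,
$$\mathbb P\Big(\max_{|m|\le R}|D(m)|>3x\Big)\le\mathbb P(CR/N>x)+Cx^{3-p}.$$
Since $p$ is arbitrary, (iii) follows. □

For $|j|\le n^{4/5}$, the sums of $k$ and of $k+1$ observations starting at $i_k+j+1$ equal $X^0(j)$ and $f(u)+\tilde X^0(j)$, up to a common additive term. By $\mathcal H$ and compactness of $H$,
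$$F(x+h)-F(x)\le F(v(h))-F(u(h))-(x-u(h))^2/C.$$
So the mean of any such sum with $|j|>n^{4/5}$ falls short of that at $j=0$ by at least $n^{3/5}/C$. On the other hand, the largest absolute partial sum of the errors has $L^p$ norm $O(\sqrt n)$. Together with Lemma 4.6, this shows that
$$J_k=i_k+V(0),\qquad J_{k+1}=i_k+\tilde V(0),\qquad M_{k+1}-M_k=f(u)+D(0) \tag{4.6}$$
outside an event of probability $O(n^{-p})$ for every $p$.

Now let $k/n\to h$. We use Lemma 2.6 of [14]: a continuous Gaussian process on a σ-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer. By Lemma 4.6(i) and the argmax continuous mapping theorem, $V(0)/N$ and $\tilde V(0)/N$ converge, jointly with $W_n$, to the unique maximizer of $W(t)-ct^2/2$. By Lemma 4.6(ii), Lemma 4.5 applies to them. Finally,
$$D(0)=\tilde S_{\tilde V(0)}-S_{V(0)}+O\big((1+|\tilde V(0)-V(0)|)R/n\big), \tag{4.7}$$
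and the last term is $o_{\mathbb P}(1)$. With (4.6) this proves the convergence. The claims on $Q_m$ and θ follow from Lemma 4.2, and summing (2.4) gives $\mathrm dG=2\sin\theta\cos\theta\,\mathrm d\theta$. □

### 4.3. Proof of Theorem 2.2

Let $T_k=(J_{k+1}-J_k)^2/n$. In the model attached to $k$, let $\Delta(m)=|\tilde V(m)-V(m)|$ and $T=\Delta(0)^2/n$. By (4.6) and Lemma 4.6, $\mathbb E|T_k-T|\to0$ uniformly in $k$. We first compute the limit of $\mathbb ET$ and then prove a law of large numbers.

*Step 1: an identity for the mean square jump.* We use the mass-transport principle on $\mathbb Z$ (see [16, Ch. 8]). Let $w\ge0$ be a function of the sequence $(a_j,b_j)_j$, and let $w_m$ be its value at the shifted sequence $(a_{j+m},b_{j+m})_j$. This shift preserves the law and changes $(V(0),\tilde V(0))$ into $(V(m)-m,\tilde V(m)-m)$. Therefore
$$\begin{aligned}\mathbb E[\Delta(0)^2w]&=\sum_m\mathbb E\big[\Delta(0)w;\ V(0)\wedge\tilde V(0)\le-m<V(0)\vee\tilde V(0)\big]\\&=\sum_m\mathbb E\big[\Delta(m)w_m;\ V(m)\wedge\tilde V(m)\le0<V(m)\vee\tilde V(m)\big].\end{aligned}$$
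The last event means that $m$ belongs to $\mathcal I=[\Lambda\wedge\tilde\Lambda,\Lambda\vee\tilde\Lambda)$. With $\Sigma=n^{-1}\sum_{m\in\mathcal I}\Delta(m)$, and an empty maximum read as zero, we get
$$\mathbb ET=\mathbb E\Sigma,\qquad\mathbb E[Tw]\le\mathbb E\big[\Sigma\max_{m\in\mathcal I}w_m\big]. \tag{4.8}$$

The difference $\max X^{m+1}-\max X^m$ lies between $-\nabla d(V(m)-m)$ and $-\nabla d(V(m+1)-m)$, and likewise for $\tilde X$. By (4.5),
$$D(m+1)-D(m)=\frac{c+o(1)}n\big(\tilde V(m)-V(m)\big)+O\Big(\frac{1+\nabla V(m+1)+\nabla\tilde V(m+1)}n\Big),$$
where the $o$ and $O$ bounds are deterministic. On $\mathcal I$, the difference $\tilde V-V$ has the constant sign of $\Lambda-\tilde\Lambda$. Summing over $\mathcal I$ gives
$$D(\Lambda)-D(\tilde\Lambda)=(c+o(1))\Sigma+O(R/n). \tag{4.9}$$
In particular, by Lemma 4.6(iii), Σ has bounded moments of all orders.

*Step 2: the limit of $\mathbb ET$.* Let $k/n\to h$. Let $\mathcal Y_1(x)$ and $\mathcal Y_2(x)$ be the maxima of $W(t)-ct^2/2+cxt$ over $t\le0$ and $t\ge0$. They are independent convex functions of $x$, and neither maximum is attained at $t=0$. So $\mathcal Y_2-\mathcal Y_1$ is an increasing bijection of $\mathbb R$. Let λ be its zero.

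At $x=\lambda$ each of the two maxima is attained at a single point, say $t_1<0<t_2$. Indeed, the values of $x$ with several left maximizers are points where $\mathcal Y_1$ is not differentiable. They form a countable set independent of $\mathcal Y_2$. For fixed $x$, the variable $\mathcal Y_2(x)$ has no atom, because it is positive and a fixed level is exceeded as soon as it is hit. So λ almost surely avoids that set. The right side is symmetric.

Let $Y_1(m),Y_2(m)$ be the maxima of $X^m$ over $j\le0$ and $j>0$, attained at $V_1(m),V_2(m)$. Define $\tilde Y_i,\tilde V_i$ likewise. We have $V(m)>0$ exactly when $Y_2(m)>Y_1(m)$. By Lemma 4.6(i), $N^{-1/2}(Y_2-Y_1)(\lfloor Nx\rfloor)$ converges to $(\mathcal Y_2-\mathcal Y_1)(x)$, as does its analogue for $\tilde X$. Hence $\Lambda/N$ and $\tilde\Lambda/N$ converge to λ, jointly with the rescaled partial sums.

Take $m=\Lambda$ or $m=\tilde\Lambda$. Then $V_i(m)/N$ and $\tilde V_i(m)/N$ converge to $t_i$. These integers are $K$-peaks as soon as $K\ge CR/N$ and their distance from $0$ exceeds $1+N/K^2$. Since $t_i\ne0$, Lemma 4.5 applies. As in (4.7), we obtain
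$$\big(\tilde Y_1(m)-Y_1(m),\ \tilde Y_2(m)-Y_2(m)\big)\xrightarrow{\mathcal D}(\xi_1,\xi_2),$$
with $\xi_1,\xi_2$ independent.

The difference $Y_2-Y_1$ changes sign between $\Lambda-1$ and Λ, by a step of size $O(R/n)$. So $Y_2(\Lambda)-Y_1(\Lambda)=o_{\mathbb P}(1)$. In the same way, $\tilde Y_2(\tilde\Lambda)-\tilde Y_1(\tilde\Lambda)=o_{\mathbb P}(1)$. Since $D=\tilde Y_1\vee\tilde Y_2-Y_1\vee Y_2$, it follows that
$$D(\Lambda)\xrightarrow{\mathcal D}\xi_1\vee\xi_2,\qquad D(\tilde\Lambda)\xrightarrow{\mathcal D}\xi_1\wedge\xi_2.$$
The expectations converge by Lemma 4.6(iii), so (4.8) and (4.9) give $\mathbb ET\to\gamma/c(h)$. This holds along every sequence with $k/n$ convergent. Thus
$$\max_{k/n\in H}\big|\mathbb ET_k-\gamma/c(k/n)\big|\to0. \tag{4.10}$$

*Step 3: truncation.* Fix a large $K$. Let $V^K,\tilde V^K$ maximize $X^0,\tilde X^0$ over $|j|\le KN$. Define
$$\mathcal G=\Big\{\max_{|j|\le KN}|S_j|\vee|\tilde S_j|\le K\sqrt N\Big\},\qquad\mathcal B=\{|V(0)|\vee|\tilde V(0)|>KN\},$$
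and set $\hat T_k=\mathbb 1_{\mathcal G}(\tilde V^K-V^K)^2/n$. Then $\hat T_k\le4K^2\sqrt N$, and $\hat T_k=T\mathbb 1_{\mathcal G}$ on $\mathcal B^c$.

On $\mathcal B$ there is a $j$ with $|j|>KN$ for which $S_j$ or $\tilde S_j-\tilde S_0$ is at least $cK|j|/(4\sqrt N)$. On $\mathcal G$, the part of this increment accumulated inside $|j|\le KN$ is at most $2K\sqrt N\le2|j|/\sqrt N$. The steps of $Z$ outside that range are independent of $\mathcal G$ and $\hat T_k$. The moment bound on ρ, applied to these steps, gives
$$\mathbb E[\hat T_k;\mathcal B]\le CK^{-4}\,\mathbb E\hat T_k.$$
Since $\mathbb E[\hat T_k;\mathcal B^c]\le\mathbb ET\le C$, we conclude that
$$\mathbb E[\hat T_k;\mathcal B]\le CK^{-4}. \tag{4.11}$$

Next apply (4.8) to $w=\mathbb 1_{\mathcal B\cup\mathcal G^c}$. If $w_m=1$ for some $|m|\le R$, then either $CR>KN$ or $\max_{|j|\le2KN}|S_j|\vee|\tilde S_j|>K\sqrt N/2$. This has probability at most $C/K$. By the Cauchy–Schwarz inequality and (4.11),
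$$\mathbb E[T;\mathcal B\cup\mathcal G^c]\le CK^{-1/2},\qquad\mathbb E|T_k-\hat T_k|\le CK^{-1/2}+o(1). \tag{4.12}$$

*Step 4: the variance.* The variable $\hat T_k$ depends only on errors whose indices are within $KN+2$ of $i_k$ or $i_k+k$. By (2.1), $\hat T_k$ and $\hat T_{k'}$ are independent when $|k-k'|>CKN$. For the other pairs, $w=\hat T_{k'}/\sqrt N\le4K^2$ is a function of the sequence $(a_j,b_j)$ attached to $k$. We claim that
$$\mathbb E[Tw]\to0\qquad\text{if }k/n\to h\text{ and }(k'-k)/N\to z\ne0. \tag{4.13}$$

Consider the two criteria that define $\hat T_{k'}$, with the errors shifted by $m\in\mathcal I$. After rescaling and up to additive constants, both converge on $[-K,K]$, uniformly in $m\in\mathcal I$, to
$$t\mapsto W_b(\lambda+v'z+t)-W_a(\lambda+u'z+t)-ct^2/2.$$
The process $W^\perp=W_a+W_b$ is independent of $W$, and λ is a function of $W$. Given $W$, the displayed process is therefore a fixed continuous function plus
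$$\tfrac12\big(W^\perp(\lambda+v'z+t)-W^\perp(\lambda+u'z+t)\big).$$
Since $(v'-u')z=z\ne0$, this Gaussian process has nondegenerate increments. By the lemma of [14] quoted above, the limit has a unique maximizer on $[-K,K]$.

Now $w_m$ is at most the squared distance between the two rescaled maximizers. Hence $\max_{m\in\mathcal I}w_m\to0$ in probability. As $w$ is bounded and Σ is bounded in $L^2$, (4.8) gives (4.13).

By (4.11),
$$\mathbb E[\hat T_k\hat T_{k'}]\le\sqrt N\big(\mathbb E[Tw]+CK^{-2}\big).$$
There are at most $CKNn$ dependent pairs, and $N^{3/2}=n$. The terms $\mathbb E[Tw]$ are bounded by $CK^2$. By (4.13) and compactness, they tend to zero uniformly on $\delta N\le|k-k'|\le CKN$, for each $\delta>0$. Therefore
$$\limsup_n\operatorname{Var}\Big(\frac1n\sum_{k/n\in H}\hat T_k\Big)\le C/K.$$
Combine this with (4.10) and (4.12), and let $K\to\infty$. We find that $n^{-1}\sum_kT_k\to\gamma\int_H\mathrm dh/c(h)$ in $L^1$. Since $\mu_{n,k+1}-\mu_{n,k}=(J_{k+1}-J_k+\frac12)/n$, the first claim follows.

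For the second claim, (4.12) shows that the terms with $|J_{k+1}-J_k|>2KN$ contribute at most $CK^{-1/2}+o(1)$ to the mean of $n^{-1}\sum_kT_k$. So, with probability at least $1-CK^{-1/2}-o(1)$, the remaining terms contribute at least half of the limit. This limit is positive because $G$ is continuous. On that event,
$$\frac1n\sum_k|J_{k+1}-J_k|\ge\frac{n}{CKN}=\frac{n^{1/3}}{CK}.$$
The left side differs from $\mathrm{TV}_n$ by at most $1/2$, and $K$ is arbitrary. □

### 4.4. Proof of Corollary 2.3

Let $\psi(h)=\max_x(F(x+h)-F(x))/F(1)$. This function is continuous and strictly increasing, and $\psi(2r_0(\eta))=\eta$. Since $F_n\to F$ uniformly in probability, $\max_k|M_k/M_n-\psi(k/n)|=o_{\mathbb P}(1)$.

By (2.2), the sum in the corollary is the sum of $(\mu_{n,k+1}-\mu_{n,k})^2$ over a range of $k/n$ whose endpoints converge in probability to $2r_0(\eta_0)$ and $2r_0(\eta_1)$. It remains to apply Theorem 2.2 on slightly larger and slightly smaller intervals. □

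### 4.5. Proof of Proposition 3.1

Solutions of (3.1) are given by their Picard series, whose $l$th term is bounded by $(\pi/2)^l/l!$. They therefore depend continuously on the potential in total variation. Letting $s\uparrow1$ in Lemma 4.2 shows that $\mathrm d\theta$ has scattering transform φ.

*Uniqueness.* The role of outer functions in such arguments is known; see Alexis *et al.* [1] for the discrete transform. The threshold $\pi/2$ appears in Klaus and Shaw [15].

Let θ now be any function in the stated class with transform φ. Let $(\alpha,\beta)$ and $(\alpha^+,\beta^+)$ be the solutions equal to $(0,1)$ at $-\infty$ and to $(1,0)$ at $+\infty$. Fix $x$ and set
$$\Psi(t)=\begin{pmatrix}\alpha^+(x)&e^{-\mathrm itx}\alpha(x)\\e^{\mathrm itx}\beta^+(x)&\beta(x)\end{pmatrix}.$$
The Picard series expresses each entry of $\Psi-I$ as an integral of $e^{-\mathrm itz}$ against a finite signed measure on $z>0$. So Ψ extends to a bounded continuous function on $\operatorname{Im}t\le0$, analytic inside, which tends to $I$ as $t\to-\mathrm i\infty$. For real $t$ the flow is unitary with determinant one. Evaluating at $+\infty$ gives
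$$\Psi^*\Psi=\begin{pmatrix}1&e^{-\mathrm itx}\phi(t)\\e^{\mathrm itx}\overline{\phi(t)}&1\end{pmatrix},\qquad\det\Psi=\beta(+\infty). \tag{4.14}$$

For real $t$, the path $(\alpha,\beta)$ has length $\pi/2$ on the unit sphere of $\mathbb C^2$ and starts at $(0,1)$. Hence $\operatorname{Re}\beta(+\infty)\ge0$. By the Poisson formula and the limit at $-\mathrm i\infty$, $\det\Psi$ has positive real part in the open half-plane, so it is outer. We use Smirnov's maximum principle [11, Ch. II]: the quotient of a bounded analytic function by an outer function is bounded by the essential supremum of its boundary modulus.

Let $\Psi_1,\Psi_2$ come from two candidates $\theta_1,\theta_2$, and put $U=\Psi_1\Psi_2^{-1}$. By (4.14), $U$ is unitary for real $t\ne0$, where $|\phi(t)|<1$. The maximum principle gives $\|U\|\le1$ and $\|U^{-1}\|\le1$ in the half-plane. Thus $U$ is unitary and analytic there, hence constant, hence equal to $I$. So $\Psi_1=\Psi_2$. At $t=0$ this gives $\cos\theta_1(x)=\cos\theta_2(x)$, which proves uniqueness.

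*Proof of (3.2).* On the event defining $Q_m$ we have $\varepsilon_1\le Z_{2m+1}\le\varepsilon_{2m+1}$. By (2.3),
$$\int_{|z|>x}\mathrm d\theta(z)\le\sum_m\min\big(C(m+1)^{-3/2},\ \mathbb P(|\varepsilon_1|>x)\big)\le C\,\mathbb P(|\varepsilon_1|>x)^{1/3}.$$
So $\mathrm d\theta$ has a finite first moment. Integrating $\mathrm d(\alpha\cos\theta-\beta\sin\theta)$ over the line gives
$$-\beta(+\infty)=\int\big[(e^{\mathrm itx}-1)\beta\cos\theta+(e^{-\mathrm itx}-1)\alpha\sin\theta\big]\,\mathrm d\theta.$$
As $t\to0$, $(\alpha,\beta)\to(\sin\theta,\cos\theta)$. Dominated convergence and integration by parts yield
$$\frac{|\beta(+\infty)|}{|t|}\longrightarrow\Big|\int x\cos2\theta\,\mathrm d\theta\Big|=\int\sin\theta\cos\theta\,\mathrm dx.$$
On the other hand, $|\beta(+\infty)|^2=1-|\phi(t)|^2\sim\sigma^2t^2$. This proves (3.2).

Finally, $2G(1-G)\le\sqrt{G(1-G)}$, with strict inequality unless $G\in\{0,\frac12,1\}$. Since $G$ is continuous, $0<\gamma<\sigma$. □
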